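\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\obs}{\mathfrak{a}}
\newcommand{\z}{\mathfrak{z}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Fb}{\check{\mathcal{F}}}

\begin{document}

\title{Convergence of Belief Propagation and Bethe Approximations
on Arbitrarily Large Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belief Propagation searches a homology class of local hamiltonians for
consistent beliefs. We prove that the search succeeds below a coupling threshold
of order $1/b$, where $b$ is the Vapnik--Chervonenkis dimension of the regions,
whatever their size and number. The algorithm then converges at a universal rate
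to a local minimum of the Bethe free energy, with exponentially accurate
marginals. In particular, in every dimension and at fixed high temperature,
Kikuchi's cluster variation method on cubes of side $L$ has a solution which
converges exponentially fast in $L$. The threshold is optimal up to an absolute
constant, and in dimension three it cannot be replaced by a mixing assumption.
\end{abstract}

\section*{Introduction}

Local approximations of a large statistical system come with a promise: the
larger the groups of variables treated exactly, the better the answer. The
cluster variation method and generalised Belief Propagation are both used on
this understanding. However, larger groups overlap in more ways, and the
alternating sums which correct for overlaps may well ruin the approximation
they are meant to improve.

This note determines when the promise is kept at weak coupling. We start from
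Peltre's description of Belief Propagation as a transport equation \cite{P19}.
Local hamiltonians move inside a homology class, and the points of the class
whose Gibbs states are consistent are the critical points of the Bethe free
energy. This leaves open whether such a point exists, whether it is reached, and
how far it lies from the true marginals. We answer the three questions by a
single estimate, established in section 1 and applied in section 2. Section 3
shows that its hypothesis is optimal.

The approximations of Bethe \cite{Bethe} and Kikuchi \cite{Kikuchi} replace the
Gibbs free energy by a sum $\Fb=\sum_\alpha c_\alpha\mathcal F_\alpha$ over a
family $X$ of regions stable under intersection. As in \cite{P19} we call all of
them Bethe approximations. Kikuchi and Brush studied sequences of growing
regions numerically \cite{KB}, and Schlijper proved convergence of the free
energy for certain sequences on planar lattices \cite{S83,S84}. Fast convergence
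is expected much more generally \cite{Pelizzola,P23}, but we know of no proof
for Kikuchi's method in dimension three. Recent rigorous work on large clusters
corrects a fixed point of ordinary Belief Propagation by a series \cite{MSTA},
and does not solve the equations of the large regions.

Those equations are the fixed point equations of the generalised algorithm of
Yedidia, Freeman and Weiss \cite{YFW}. Good convergence criteria are available
for ordinary Belief Propagation \cite{TJ,MK}. On general regions, double loop
algorithms decrease $\Fb$ at each step \cite{Yuille,HAK}, with no guarantee on
the accuracy of their output. We study the following form of message passing,
due to Peltre \cite{P20,P23}:
\begin{equation}\label{BP}
q_\beta \leftarrow \Big[\,\prod_{\alpha\in X}
\big(\Sigma^{\alpha\cap\beta}q_\alpha\big)^{c_\alpha}\Big]
\end{equation}
Here $\Sigma^{S}$ takes the marginal on $S$ and the bracket normalises. This is
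the usual algorithm on graphs. In general it combines the fluxes of \cite{P19}
with the weights $c_\alpha$, and has the same consistent equilibria.

Write the energy as $\sum_A h_A$, where $h_A$ depends on the variables of $A$
and is centred in each of them for given one-site priors. We measure the
coupling by:
\[ \|H\|=\max_i\sum_{A\ni i}3^{|A|}\,\|h_A\|_\infty \]
Let $b$ be the Vapnik--Chervonenkis dimension of $X$. When $\|H\|<1/(5b)$ we
prove the following.
\begin{itemize}
\item The algorithm \eqref{BP} converges at rate $(2/3)^n$ to a non-degenerate
local minimum of $\Fb$ (theorem \ref{thm-conv}).
\item If every connected union of at most $\ell$ interactions fits in a region,
the errors on marginals and on the free energy are $O\big((5b\|H\|)^\ell\big)$
per site (theorem \ref{thm-acc}).
\end{itemize}
Boxes of $\Z^d$ have $b\leq 2d$ whatever their size. The cluster variation
method therefore has an exponentially convergent solution in every dimension
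(corollary \ref{cor-cvm}). The same results hold at any temperature in a strong
enough field.

The order $1/b$ cannot be improved (theorem \ref{thm-sharp}), and a family of
shapes stable under intersection has a uniform threshold exactly when its
dimension is finite (corollary \ref{cor-iff}). For instance, approximations by
all connected sets of $n$ sites in $\Z^2$ can become unstable as $n$ grows,
however weak the coupling. Decay of correlations is no substitute for weak
coupling: we give a model on $\Z^3$ without phase transition for which the cubes
of every side $L\geq3$ predict an instability (theorem \ref{thm-cubes}).

The difficulty is uniformity. On a fixed $X$, the implicit function theorem gives
a solution at small enough coupling. But a site lies in about $L^d$ cubes of side
$L$, and each of them receives a boundary energy of order $L^{d-1}\|H\|$, so
nothing is small when $L$ grows. We overcome this with two observations. The
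linear part of \eqref{BP} is the projection of \cite{P19} onto homology, hence is
constant along trajectories. The non-linear part is controlled by integrating
one site at a time, and at most $b$ sites of an interaction ever need to be
tried.

Our results concern the solution continued from zero coupling. We do not claim
that it is the global minimum of $\Fb$, nor that other forms of message passing
converge to it.

\section{Combinatorial and Analytic Structures}

\subsection{Statistical System}

\subsubsection{Regions.}

Let $\Omega$ be a finite set of sites. A decomposition is a family $X$ of subsets
of $\Omega$, called regions, which contains $\varnothing$ and is stable under
intersection. We denote by $K$ the family of all subsets of regions, and by
$\overline A$ the smallest region containing $A\in K$.

The M\"obius numbers $c_\alpha$ are defined by
$\sum_{\alpha\supseteq\beta}c_\alpha=1$ for every $\beta\in X$. If $S\in K$ and
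$\phi$ is any function on the subsets of $S$, then:
\begin{equation}\label{IE}
\sum_{\alpha\in X}c_\alpha\,\phi(\alpha\cap S)=\phi(S)
\end{equation}
Indeed this holds for the functions $\phi(B)=\mathbf 1[A\subseteq B]$ with
$A\subseteq S$, which form a basis.

\subsubsection{Dimension.}

A set $A$ is shattered if each of its subsets has the form $\alpha\cap A$ with
$\alpha\in X$. The dimension of $X$ is the largest cardinal of a shattered set.
Throughout, $b\geq1$ is an upper bound on this dimension. We use it only through
the following known fact\footnote{
See Helmbold, Sloan and Warmuth \cite{HSW}, where it serves to learn
intersection-closed classes.}.

\begin{lemma}\label{lem-span}
Every $A\in K$ has a subset $A_0$ of at most $b$ sites such that any region
containing $A_0$ contains $A$.
\end{lemma}

\begin{proof}
Choose $A_0\subseteq A$ minimal with $\overline{A_0}=\overline A$. For $i\in A_0$,
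the region $\overline{A_0\setminus i}$ does not contain $i$, by minimality.
These regions, together with $\overline A$ and their intersections, shatter $A_0$.
\end{proof}

The dimension is at most $b$ when regions have at most $b$ sites. It is also at
most $b$ when the regions have the form
$\{i:\lambda_1(i)\leq t_1,\dots,\lambda_b(i)\leq t_b\}$ for fixed functions
$\lambda_k$, since a region containing a maximiser of each $\lambda_k$ on $A$
contains $A$. This covers the intersections of translates of a polytope with $b$
facets, at any scale and on any lattice. Finally, it is at most $b$ when $X$ is
generated by a cover in which each site belongs to at most $b$ sets.

\subsubsection{Priors.}

Each site $i$ has a finite state space $E_i$ and a non-vanishing probability
$\pi_i$ on $E_i$, which absorbs the external field. We write $\pi_S$ for the
product of the priors over $S$ and $\E_i$ for the average over $x_i$. We set
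$\E^S=\prod_{i\notin S}\E_i$ and $\E=\E^\varnothing$.

We fix $\nu\in(0,1]$ such that $\E_i|f|\leq\nu\|f\|_\infty$ for every $i$ and every
complex function $f$ on $E_i$ with $\E_if=0$. The value $\nu=1$ is always allowed.
If each prior has a state of probability at least $1-\eta$, with
$0<\eta\leq1/2$, one may take $\nu=2\eta$. Our threshold is the number $r$ given by:
\[ R=\ln\Big(1+\frac1{b\nu}\Big) \qquad\qquad r=\frac R3>\frac1{5b} \]

Let $\obs_S$ be the algebra of complex functions of $x_S$. The interaction
subspace $\z_A$ consists of the $f\in\obs_A$ such that $\E_if=0$ for all $i\in A$.
Expanding $\prod_{i\in S}\big(\E_i+(1-\E_i)\big)$ gives
$\obs_S=\bigoplus_{A\subseteq S}\z_A$.

\subsection{Observable Fields}

\subsubsection{Homology Classes.}

A field is a collection $U=(U_\alpha)_{\alpha\in X}$ with $U_\alpha\in\obs_\alpha$.
It is scalar if each $U_\alpha$ is constant, and $\simeq$ denotes equality modulo
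scalar fields. Given $A\subseteq\gamma\in X$ and $f\in\z_A$, the elementary field
$[\gamma,f]$ equals $f$ on the regions containing $\gamma$ and $0$ on the others.
By M\"obius inversion, every field has a unique expansion:
\begin{equation}\label{expansion}
U=\sum_{\gamma\in X}\sum_{A\subseteq\gamma}[\gamma,u_{\gamma A}]
\qquad\qquad u_{\gamma A}\in\z_A
\end{equation}
The total energy of $U$ and its interaction decomposition are:
\[ U_\Omega=\sum_\alpha c_\alpha U_\alpha=\sum_{\gamma,A}u_{\gamma A}
\qquad\qquad (PU)_\beta=\E^\beta U_\Omega \]
Thus $P[\gamma,f]=[\overline A,f]$ for $f\in\z_A$, and $P$ is a projector. We say
that $U$ and $V$ are homologous\footnote{
By theorem 2 of \cite{P19}, this means that their potentials differ by a boundary
$\partial\varphi$, up to constants. We only need the description by $P$.}
when $PU\simeq PV$.

Each class has a unique representative in the space $\Ham$ of fields of the form:
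\[ H_\alpha=\sum_{\varnothing\neq A\subseteq\alpha}h_A
\qquad\qquad h_A\in\z_A,\quad A\in K \]
We call hamiltonian a real element of $\Ham$. Its Gibbs state is
$p^*=[\pi_\Omega\,e^{-H_\Omega}]$ and its free energy is
$F(H)=-\ln\E\,e^{-H_\Omega}$.

\subsubsection{Consistent Beliefs.}

A real field $U$ defines beliefs $q_\alpha=[\pi_\alpha e^{-U_\alpha}]$. Their
marginals are given by the effective energies:
\[ \F^S(U_\alpha)=-\ln\E^Se^{-U_\alpha} \]
which depend on $S$ only through $\alpha\cap S$. We say that $U$ and $q$ are
consistent if $q_\beta$ is the marginal of $q_\alpha$ whenever
$\beta\subseteq\alpha$. Equivalently, $\F^\beta(U_\alpha)-U_\beta$ is then
constant. Consistent beliefs have a well-defined marginal on each $S\in K$.
Their Bethe free energy is:
\[ \Fb(q)=\sum_\alpha c_\alpha\mathcal F_\alpha(q_\alpha)
\qquad\qquad
\mathcal F_\alpha(q_\alpha)=\sum_{x_\alpha}q_\alpha\,
\Big(H_\alpha+\ln\frac{q_\alpha}{\pi_\alpha}\Big) \]

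Write $q_\alpha=\pi_\alpha(1+W_\alpha)$. Normalisation and consistency mean that
$W_\varnothing=0$ and $\E^\beta W_\alpha=W_\beta$ for $\beta\subseteq\alpha$, that
is, $W\in\Ham$. Non-vanishing consistent beliefs thus form an open set in the real
part of $\Ham$, which we equip with the scalar product $\E[W_\Omega W'_\Omega]$.
Let $\Psi(W)\in\Ham$ represent the homology class of $U=-\ln(1+W)$. The next
statement is a form of theorem 3 of \cite{P19}.

\begin{prop}\label{prop-grad}
The gradient of $\Fb$ at $W$ is $H-\Psi(W)$. Its hessian is $-d\Psi$, which is
the identity at $W=0$.
\end{prop}

\begin{proof}
For $W'\in\Ham$ we have $\E W'_\alpha=0$ and $W'_\alpha=\E^\alpha W'_\Omega$. The
derivative of $\Fb$ along $W'$ is therefore:
\[ \sum_\alpha c_\alpha\E\big[W'_\alpha(H_\alpha-U_\alpha)\big]
=\E\big[W'_\Omega(H_\Omega-U_\Omega)\big] \]
Moreover $\Psi(W)=-W+O(W^2)$, because $PW=W$.
\end{proof}

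\subsubsection{Transport Equation.}

In terms of fields, the algorithm \eqref{BP} iterates the map:
\[ T(U)_\beta=\sum_\alpha c_\alpha\,\F^\beta(U_\alpha) \]
which is well defined modulo scalar fields. We also consider the transport
equation $\dot U=T(U)-U$ and its Euler schemes
$U\leftarrow(1-\tau)U+\tau T(U)$ for $0<\tau\leq1$.

\begin{prop}\label{prop-T}
We have $PT(U)=PU$. If $U$ is consistent, then $T(U)\simeq U$.
\end{prop}

\begin{proof}
Formula \eqref{IE} with $S=\alpha$ gives
$\sum_\beta c_\beta\F^\beta(U_\alpha)=U_\alpha$, so $T$ preserves the total energy.
If $U$ is consistent, $\F^\beta(U_\alpha)$ equals $\F^{\alpha\cap\beta}(U_\beta)$
up to a constant, and we apply \eqref{IE} with $S=\beta$.
\end{proof}

\subsection{Uniform Estimates}

\subsubsection{Norms.}

Products, exponentials and the averages $\E_i$ act on fields region by region.
The field $U^i=U-\E_iU$ collects the terms of \eqref{expansion} with $i\in A$. We
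introduce a global norm and a local one:
\[ \|U\|_1=\sum_{\gamma,A}3^{|A|}\|u_{\gamma A}\|_\infty
\qquad\qquad \|U\|=\max_i\|U^i\|_1 \]
The second is a norm modulo scalar fields, and agrees on $\Ham$ with the formula
of the introduction. Since the first is a sum, the norm of a linear map for
$\|\cdot\|_1$ can be computed on elementary fields. In particular $P$ has norm $1$.

The same formulas without the sum over $\gamma$ define $\|f\|_1$ and $\|f\|$ for
a single observable $f=\sum_Af_A$ in $\obs_S$. We have
$\|f\|_\infty\leq\|f\|_1\leq7^{|S|}\|f\|_\infty$ and:
\begin{equation}\label{osc}
\|f-\E f\|_\infty\leq\sum_A|A|\,\|f_A\|_\infty\leq\tfrac13|S|\,\|f\|
\end{equation}

Fields form a Banach algebra\footnote{
The scalar fields are Solomon's M\"obius algebra \cite{Solomon}. Proving
analyticity by one-site equations in a Banach algebra of observables is a
classical method, see Israel \cite{Israel}. We apply it to all regions at once,
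so that the cancellations between the $c_\alpha$ are never lost.}.

\begin{lemma}\label{lem-alg}
We have $\|UV\|_1\leq\|U\|_1\|V\|_1$. If $\E_iV=0$, then also:
\[ \|\E_i(UV)\|_1\leq\frac\nu9\,\|U\|_1\|V\|_1 \]
\end{lemma}

\begin{proof}
It suffices to treat $U=[\gamma,f]$ and $V=[\gamma',g]$ with $f\in\z_A$ and
$g\in\z_B$. The product vanishes if $\gamma\cup\gamma'\notin K$. Otherwise it
equals $fg$ on the regions containing $\overline{\gamma\cup\gamma'}$ and $0$
elsewhere.

The function $fg$ is centred in each variable of the symmetric difference
$A\triangle B$. To decompose it we apply either $\E_j$ or $1-\E_j$ at each
$j\in A\cap B$. These operators have norms at most $1$ and $2$ for
$\|\cdot\|_\infty$, so each such site contributes at most $1+3\cdot2=7$:
\[ \|fg\|_1\leq3^{|A\triangle B|}\,7^{|A\cap B|}\,\|f\|_\infty\|g\|_\infty \]
The product $\|f\|_1\|g\|_1$ is the same expression with $9$ in place of $7$.

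For the second claim we have $i\in B$. Then $\E_i(fg)$ vanishes unless $i\in A$,
and $\|\E_i(fg)\|_\infty\leq\nu\|f\|_\infty\|g\|_\infty$. The site $i$ now
contributes $\nu$ instead of $7$.
\end{proof}

The global norm of a hamiltonian grows with the volume. The following lemma
converts global bounds on a differential into local bounds on the map itself. We
denote by $\mathcal D$ the convex domain of complex fields with $\|U\|<R$.

\begin{lemma}\label{lem-loc}
Let $\Theta$ be a holomorphic map from $\mathcal D$ to fields or to observables.
Suppose that $\Theta(U)$ is independent of $x_i$ whenever $U$ is, and that
$d\Theta$ has everywhere norm at most $\delta$ for $\|\cdot\|_1$. Then
$\|\Theta(U)\|\leq\delta\|U\|$.
\end{lemma}

\begin{proof}
Along the segment from $\E_iU$ to $U$, some terms of \eqref{expansion} are
multiplied by $t\in[0,1]$, so the segment lies in $\mathcal D$. Since
$\Theta(\E_iU)^i=0$, we get
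$\|\Theta(U)^i\|_1\leq\|\Theta(U)-\Theta(\E_iU)\|_1\leq\delta\|U^i\|_1$.
\end{proof}

\subsubsection{Conditional Expectations.}

Given $U\in\mathcal D$, the Gibbs average of a field $V$ over the site $i$ is:
\[ G_iV=\frac{\E_i\big(Ve^{-U^i}\big)}{\E_i\,e^{-U^i}} \]

\begin{lemma}\label{lem-G}
The field $G_iV$ is well defined. If $\E_iV=0$, then
$\|G_iV\|_1\leq\|V\|_1/(8b)$.
\end{lemma}

\begin{proof}
Expand the exponentials and apply lemma \ref{lem-alg}, recalling that
$\E_iU^i=0$. The denominator differs from $1$ by at most
$\frac\nu9(e^R-1)=\frac1{9b}$. It is therefore invertible, with an inverse of norm
at most $9/8$. If $\E_iV=0$, the numerator equals $\E_i\big(V(e^{-U^i}-1)\big)$ and
has norm at most $\|V\|_1/(9b)$.
\end{proof}

For $\alpha\in X$ and $S\subseteq\Omega$, the differential of
$U\mapsto\F^S(U_\alpha)$ is the conditional expectation:
\[ \langle V\rangle^S_\alpha=
\frac{\E^S\big(V_\alpha e^{-U_\alpha}\big)}{\E^Se^{-U_\alpha}} \]
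as long as the denominator does not vanish. Since $G_iV$ and $\E_iU$ are
independent of $x_i$, we have $\E_i(Ve^{-U})=\E_i(G_iV\cdot e^{-U})$, whence:
\begin{equation}\label{DLR}
\langle V\rangle^S_\alpha=\langle G_iV\rangle^S_\alpha
\qquad\text{for } i\notin S
\end{equation}

\begin{lemma}\label{lem-F}
The effective energy $\F^S(U_\alpha)$ extends holomorphically to $U\in\mathcal D$,
where it satisfies $\|\F^S(U_\alpha)\|\leq\|U\|$.
\end{lemma}

\begin{proof}
Suppose first that $\E^Se^{-U_\alpha}$ vanishes nowhere, and let $M$ be the norm
of $V\mapsto\langle V\rangle^S_\alpha$ for $\|\cdot\|_1$. Consider $V=[\gamma,f]$
with $f\in\z_A$. If $A\subseteq S$, then $\langle V\rangle^S_\alpha=V_\alpha$.
Otherwise we apply \eqref{DLR} and lemma \ref{lem-G} at a site of $A\setminus S$.
This gives $M\leq\max(1,M/8)$, hence $M\leq1$.

Now let $U\in\mathcal D$ be arbitrary and $Z_t=\E^Se^{-tU_\alpha}$ for
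$0\leq t\leq1$. Until $Z_t$ first vanishes at some configuration, the above gives
$|\partial_tZ_t/Z_t|\leq\|U\|_1$, so $|Z_t|\geq e^{-\|U\|_1}$. By continuity $Z_t$
never vanishes. The logarithm therefore extends to the convex set $\mathcal D$,
and lemma \ref{lem-loc} gives the bound.
\end{proof}

\subsubsection{The Non-Linear Part of Transport.}

By lemma \ref{lem-F} the map $N=T-P$ is holomorphic on $\mathcal D$, and by
proposition \ref{prop-T} it satisfies $PN=0$. The following estimate is the only
place where the dimension of $X$ is used.

\begin{prop}\label{prop-key}
For every $U\in\mathcal D$ we have $\|N(U)\|\leq\frac13\|U\|$. On the ball
$\Ball=\{\|U\|\leq R/2\}$, the map $N$ is $\frac23$-Lipschitz.
\end{prop}

\begin{proof}
Let $D$ be the differential of $T$ at $U$:
\[ (DV)_\beta=\sum_\alpha c_\alpha\langle V\rangle^\beta_\alpha \]
Take $V=[\gamma,f]$ with $f\in\z_A$, and let $A_0=\{i_1,\dots,i_m\}$ be given by
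lemma \ref{lem-span}, with $m\leq b$.

If $\beta$ contains $A_0$, it contains $A$. Then
$\langle V\rangle^\beta_\alpha=V_\alpha$ for all $\alpha$, and
$(DV)_\beta=f=(PV)_\beta$. If not, $(PV)_\beta=0$ and there is a first site $i_k$
outside $\beta$. By \eqref{DLR} we then have $(DV)_\beta=(DG_{i_k}V)_\beta$. The
regions whose first missing site is $i_k$ have as indicator the scalar field:
\[ \chi_k=\big[\,\overline{\{i_1,\dots,i_{k-1}\}},1\big]
-\big[\,\overline{\{i_1,\dots,i_k\}},1\big] \]
which satisfies $\|\chi_k\|_1\leq2$. We have obtained an identity between fields:
\[ DV=PV+\sum_{k=1}^m\chi_k\cdot D(G_{i_k}V) \]
By lemmas \ref{lem-alg} and \ref{lem-G}, the operator norms satisfy:
\[ \|D-P\|_1\leq\frac{2b}{8b}\,\|D\|_1\leq\frac14\big(1+\|D-P\|_1\big) \]
Hence $\|D-P\|_1\leq1/3$, and the first claim follows from lemma \ref{lem-loc}.

For $U\in\Ball$ and $\|V\|=1$, the map $z\mapsto N(U+zV)$ is holomorphic on
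$|z|<R/2$, with local norm at most $R/3$. By Cauchy's inequality its derivative at
$0$ has local norm at most $2/3$. The second claim follows as $\Ball$ is convex.
\end{proof}

\section{Convergence Theorems}

\subsection{Equilibria of Belief Propagation}

\begin{thm}\label{thm-conv}
Let $X$ have dimension at most $b$, and let $H$ be a hamiltonian with $\|H\|<r$.
Modulo scalar fields, $\Ball$ contains a unique fixed point $U(H)$ of $T$
homologous to $H$. It has the following properties.
\begin{enumerate}
\item Starting from $H$, or from any real field of $\Ball$ homologous to $H$, the
Euler scheme of step $\tau\in(0,1]$ and the transport equation satisfy:
\[ \|U_n-U(H)\|\leq R\,(1-\tau/3)^n \qquad\qquad \|U_t-U(H)\|\leq R\,e^{-t/3} \]
\item The beliefs $p(H)$ defined by $U(H)$ are consistent.
\item They form a non-degenerate local minimum of the Bethe free energy.
\end{enumerate}
\end{thm}

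\begin{proof}
We work modulo scalar fields, and first allow $H\in\Ham$ to be complex. By
proposition \ref{prop-key}, the map $U\mapsto H+N(U)$ sends $\Ball$ to itself,
since $R/3+R/6=R/2$, and contracts it by the factor $2/3$. Let $U(H)$ be its fixed
point. It is homologous to $H$ because $PN=0$. As a uniform limit of iterates, it
is holomorphic on $\{\|H\|<r\}$, and it is real when $H$ is.

On the homology class of $H$ we have $T(U)\simeq H+N(U)$. This gives uniqueness,
and shows that the Euler scheme preserves the part of the class lying in $\Ball$
and contracts it by $1-\tau+2\tau/3$. Letting $\tau\to0$ gives the estimate for
the flow. This proves 1.

By proposition \ref{prop-grad}, $\Psi$ is invertible near $0$. Every small enough
hamiltonian $H$ is thus homologous to a consistent field close to $0$. That field
is fixed by $T$, so it is $U(H)$. For $\beta\subseteq\alpha$, the defect
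$\F^\beta(U(H)_\alpha)-U(H)_\beta$, taken modulo constants, is therefore an
analytic function of $H$ which vanishes near $0$. It vanishes on the whole ball
$\{\|H\|<r\}$, which proves 2.

Let $W(H)$ be the coordinates of $p(H)$. We have $\Psi(W(H))=H$, so $p(H)$ is
critical by proposition \ref{prop-grad}. Differentiating this identity shows that
the hessian $-d\Psi$ is invertible at $W(H)$. It is positive definite at $H=0$
and the ball of hamiltonians is connected, so it is positive definite throughout.
\end{proof}

For an energy $\sum_A\varphi_A$ with arbitrary $\varphi_A\in\obs_A$, we have
$\|H\|\leq\max_i\sum_{A\ni i}7^{|A|}\|\varphi_A\|_\infty$ whatever the priors.
Since $r\to\infty$ as $\nu\to0$, the theorem also applies to strong interactions
in a strong enough external field.

\subsection{Accuracy of Bethe Approximations}

\subsubsection{Order of a Decomposition.}

We call interactions the sets $A$ with $h_A\neq0$. A family of interactions is
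connected if its intersection graph is. We say that $X$ has order $\ell$ for $H$
if the union of any connected family of at most $\ell$ interactions belongs to $K$.

That Bethe approximations reproduce the first terms of high temperature series is
a classical observation. Theorem \ref{thm-conv} provides a disc of analyticity
independent of the regions, which turns this into an estimate.

\begin{thm}\label{thm-acc}
Under the hypotheses of theorem \ref{thm-conv}, suppose that $X$ has order $\ell$
for $H$. Let $p=p(H)$ and $\theta=\|H\|/r$. For every $S\in K$ and every
configuration $x_S$:
\[ \Big|\ln\frac{p_S(x_S)}{p^*_S(x_S)}\Big|\leq2\,|S|\,\|H\|\,\theta^\ell \]
Moreover:
\[ \big|\Fb(p)-F(H)\big|\leq|\Omega|\,\|H\|^2\,\theta^\ell \]
\end{thm}

\begin{proof}
We may assume $H\neq0$. For small real $z$, the true marginals of $zH$ are the
beliefs of the consistent field $U^*(z)_\beta=\F^\beta(zH_\Omega)$. Its Taylor
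series is:
\[ U^*(z)_\beta=\sum_{n\geq1}\frac{(-1)^{n-1}z^n}{n!}
\sum_{A_1,\dots,A_n}\kappa^\beta(h_{A_1},\dots,h_{A_n}) \]
where $\kappa^\beta$ is the joint cumulant under $\pi_\Omega$ conditioned on
$x_\beta$. By independence, this cumulant vanishes unless the family is
connected. For a connected family with $n\leq\ell$, the union $B$ lies in $K$ and
the cumulant depends on $\beta$ only through $\beta\cap B$. Formula \eqref{IE}
gives $\sum_\beta c_\beta\kappa^\beta=\kappa^B$, which is $h_{A_1}$ if $n=1$ and $0$
otherwise. Hence:
\[ PU^*(z)=zH+O(z^{\ell+1}) \]
Being consistent and small, $U^*(z)$ is the fixed point that theorem
\ref{thm-conv} attaches to its own homology class. As $U(\cdot)$ is holomorphic,
we obtain $U^*(z)\simeq U(zH)+O(z^{\ell+1})$.

Choose a region $\alpha\supseteq S$ and consider:
\[ \Delta(z)=(1-\E)\Big(\F^S\big(U(zH)_\alpha\big)-\F^S(zH_\Omega)\Big) \]
We apply lemma \ref{lem-F} to $X$ for the first term, and to the decomposition
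$\{\varnothing,\Omega\}$ for the second. Together with \eqref{osc}, it shows that
$\Delta$ is holomorphic on $|z|<1/\theta$, with:
\[ \|\Delta(z)\|_\infty\leq\tfrac13|S|\,(R/2+R/3)\leq r|S| \]
It vanishes to order $\ell+1$ at $0$. The Schwarz lemma gives
$\|\Delta(1)\|_\infty\leq r|S|\theta^{\ell+1}=|S|\,\|H\|\,\theta^\ell$. Since $p_S$
is the normalisation of $p^*_Se^{-\Delta(1)}$, the first estimate follows.

For the second, let $\epsilon(t)$ be the error on the free energy for the
hamiltonian $tH$, so that $\epsilon(0)=0$. Because $p(tH)$ is critical:
\[ \epsilon'(t)=\sum_A\sum_{x_A}\big(p_A(tH)-p^*_A(tH)\big)\,h_A \]
The inequality $|x-y|\leq\frac{x+y}2\,|\ln(x/y)|$ and the first estimate bound the
inner sum by $2|A|\,\|H\|\,\theta^\ell\|h_A\|_\infty$ for $0\leq t\leq1$. We sum
over $A$ using \eqref{osc} and integrate.
\end{proof}

\subsubsection{Cluster Variation Method.}

Consider a translation invariant model on $\Z^d$ whose interactions have diameter
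at most $\varrho$ for the maximum norm. Kikuchi's method with the cube of side
$L>\varrho$ takes as regions all the intersections of its translates. These are
the boxes with sides at most $L$. A box with $k$ sides equal to $L-1$ and the
others equal to $L$ has M\"obius number $(-1)^k$, and the other non-empty boxes
have M\"obius number $0$. On translation invariant consistent beliefs, the free
energy per site is thus:
\[ \check f_L(q)=\sum_{\varepsilon\in\{0,1\}^d}(-1)^{|\varepsilon|}\,
\mathcal F_{\alpha(\varepsilon)}\big(q_{\alpha(\varepsilon)}\big) \]
where $\alpha(\varepsilon)$ is a box with sides $L-\varepsilon_1,\dots,L-\varepsilon_d$.
We denote by $p^*$ and $f$ the limits of the Gibbs state and of the free energy
per site on large tori. Their existence is part of the proof below.

\begin{corollary}\label{cor-cvm}
Take $b=2d$ and suppose that $\theta=\|H\|/r<1$. For every $L>\varrho$, the
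algorithm \eqref{BP} started from $H$ converges to a non-degenerate local minimum
$p^L$ of $\check f_L$. With $\ell=\lfloor(L-1)/\varrho\rfloor$, we have for every
subset $S$ of the cube:
\[ \big|\check f_L(p^L)-f\big|\leq\|H\|^2\,\theta^\ell
\qquad\qquad
\Big\|\ln\frac{p^L_S}{p^*_S}\Big\|_\infty\leq2\,|S|\,\|H\|\,\theta^\ell \]
\end{corollary}

\begin{proof}
Work on a torus of side at least $3L$, where two boxes with sides at most $L$
intersect in a box or not at all. Let $A$ lie in such a box, and choose a lowest
and a highest point of $A$ in each coordinate. Any region containing these points
contains $A$, so the dimension is at most $2d$. A connected union of $\ell$
interactions has diameter at most $L-1$, so the decomposition has order $\ell$.
Theorems \ref{thm-conv} and \ref{thm-acc} apply.

The iterates of \eqref{BP} are translation invariant. They do not depend on the
torus, since a box is only updated from the boxes it meets. Their limit $p^L$ has
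the same properties, and the hessian remains positive definite when restricted to
invariant beliefs. The estimates hold for each $L$ on all large tori. The exact
marginals and free energies per site therefore form Cauchy sequences, and we pass
to the limit.
\end{proof}

Taking for $S$ the whole cube shows that the probability of each of its
configurations, however rare, is obtained with exponentially small relative
error.

\section{Optimality}

\subsection{Independent Molecules}

Our counterexamples are models for which Bethe approximations are exact. Suppose
that $H_\Omega$ is a sum of terms, called molecules, which depend on disjoint
families of variables, independent under the prior. Suppose also that the sites of
each molecule lie in a region. Effective energies are then sums over molecules,
and \eqref{IE} applied to each of them gives $T(H)_\beta=\F^\beta(H_\Omega)$. One
step of \eqref{BP} thus reaches the true marginals $p^*$. They are a fixed point
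of the algorithm and a critical point of $\Fb$.

Write $\E_*$ for expectations under $p^*$. The differential of $T$ at this point
is:
\[ (DV)_\beta=\sum_\alpha c_\alpha\,\E_*[V_\alpha\,|\,x_{\alpha\cap\beta}] \]
Given a real observable $g$ with $\E_*g=0$, the second derivative of $\Fb$ along
the marginals of $(1+tg)\,p^*$ is:
\[ Q(g)=\sum_\alpha c_\alpha\,\E_*\Big[\E_*[g\,|\,x_\alpha]^2\Big] \]

\subsection{Decompositions of Large Dimension}

\subsubsection{A Hidden Hypercube.}

Let the sites be binary and let the molecules be disjoint pairs of sites, each
with correlation coefficient $\rho>0$ under $p^*$. Unpaired sites are called free.

\begin{prop}\label{prop-cube}
Let $A$ be a union of $m\geq2$ pairs and $C$ a set of free sites. Suppose that for
$B\subseteq A$:
\[ C\cup B\in K\quad\Longleftrightarrow\quad|B|\leq m+1 \]
If $(m-1)\rho>1$, then $p^*$ is not a local minimum of $\Fb$. It is linearly
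unstable within its homology class, for the transport equation and for each of
its Euler schemes.
\end{prop}

\begin{proof}
Call vertex a set $v\subseteq A$ containing exactly one site of each pair, and
edge a union $v\cup v'$ of two vertices that differ on a single pair. They form
the graph of the $m$-dimensional hypercube. Call a region active if it contains
$C$ and meets each pair of $A$. Its trace on $A$ is then a vertex or an edge.

The M\"obius numbers of the regions containing a given element of $K$ sum to $1$.
Hence those of the active regions with a given edge as trace sum to $1$, and those
of the active regions with a given vertex as trace sum to $1-m$.

Let $\xi_i$ be the variable $x_i$, centred and reduced under $p^*$, and let
$s_v=\prod_{i\in C\cup v}\xi_i$. Conditioning $s_v$ on an inactive region gives
$0$. If $v'$ is adjacent to $v$, conditioning $s_{v'}$ on an active region of
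trace $v$ gives $\rho s_v$.

Define $V_\alpha=ms_v$ on active regions of trace $v$, and
$V_\alpha=(m-1)(s_v+s_{v'})$ on active regions of trace $v\cup v'$. Let
$V_\alpha=0$ on inactive regions. The coefficient of $s_v$ in $V_\Omega$ is
$m(m-1)+(1-m)m=0$, so $PV=0$. On an active region of trace $v$, the field $DV$
equals:
\[ \big(m(m-1)(1+\rho)+(1-m)m\big)\,s_v=(m-1)\rho\cdot ms_v \]
On an active region of trace $v\cup v'$, it equals $s_v+s_{v'}$ multiplied by:
\[ (m-1)+(m-1)^2(1+\rho)+(1-m)m=(m-1)^2\rho \]
It vanishes on inactive regions. Thus $DV=(m-1)\rho\,V$, which proves instability.

Finally take $g=\sum_vs_v$, the product of $\prod_{i\in C}\xi_i$ and of the sums
$\xi_i+\xi_j$ over the pairs of $A$. The term $\E_*[\E_*[g|x_\alpha]^2]$ equals
$(1+\rho)^{2m}$ for each of the $2^m$ vertices, and $2(1+\rho)^{2m-1}$ for each of
the $m2^{m-1}$ edges. Therefore:
\[ Q(g)=2^m(1+\rho)^{2m-1}\big(1-(m-1)\rho\big)<0 \qedhere \]
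\end{proof}

The condition $(m-1)\rho=1$ is Bethe's equation for the critical point of a
ferromagnet on a graph of degree $m$. The approximation treats the products $s_v$
as spins on a hypercube, and orders them.

\subsubsection{The Threshold.}

\begin{thm}\label{thm-sharp}
For every integer $b\geq8$ and every $\nu\in(0,1]$, there are a decomposition of
dimension $b$, priors of parameter $\nu$, and a hamiltonian with $\|H\|\leq243\,r$
such that the equilibrium reached by \eqref{BP} from $H$ is linearly unstable and
is not a local minimum of $\Fb$.
\end{thm}

\begin{proof}
Let $m=b-1$, and let $X$ consist of the subsets of at most $b$ among $2m$ sites.
Each site has states $\{0,1\}$ with $\pi_i(1)=\eta=\nu/2$. Group the sites in pairs
of energy $-Jx_ix_j$, up to a constant, with $J=\ln\big(1+9/(b\nu)\big)\leq9R$.
Centring the variables gives:
\[ \|H\|=9J(1-\eta)^2+3J\eta(1-\eta)\leq9J\leq243\,r \]
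With $t=\eta(e^J-1)=9/(2b)$, the correlation coefficient of a pair is:
\[ \rho=(1-\eta)\,\frac t{1+t}\geq\frac9{4b+18} \]
For $b\geq8$ this exceeds $1/(b-2)$. Proposition \ref{prop-cube} applies with
$C=\varnothing$.
\end{proof}

\begin{corollary}\label{cor-iff}
Let $\mathcal R$ be a family of finite sets which contains $\varnothing$ and is
stable under intersection. The following are equivalent.
\begin{enumerate}
\item There is $r_0>0$ such that, for every finite decomposition
$X\subseteq\mathcal R$, all priors and every hamiltonian with $\|H\|<r_0$, the
algorithm \eqref{BP} converges from $H$ to a local minimum of $\Fb$.
\item $\mathcal R$ has finite Vapnik--Chervonenkis dimension.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm-conv} shows that 2 implies 1. Conversely, suppose that
$\mathcal R$ shatters a set $A$ of $2m$ sites. For each $B\subseteq A$ with
$|B|\leq m+1$, choose a member of $\mathcal R$ with trace $B$, and let $X$ be the
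decomposition they generate. Group $A$ in pairs of Ising spins with uniform priors
and coupling $J$, so that $\|H\|=9J$ and $\rho=\tanh J$. For any $J>0$,
proposition \ref{prop-cube} applies once $m$ is large enough.
\end{proof}

The obstruction occurs in natural hierarchies. On a large square of $\Z^2$, let
$X_n$ be generated by the connected sets of at most $n$ sites. Leave the even rows
free, and couple the Ising spins of the odd rows in consecutive pairs with any
$J>0$. Fix $m$ with $(m-1)\tanh J>1$. For $n\geq3m+1$, take for $C$ a segment of
$n-m-1$ free sites and for $A$ a union of $m$ pairs just above it. Each set
$C\cup B$ is connected, so it lies in $K$ exactly when $|B|\leq m+1$. The exact
solution is thus unstable for all large $n$, whereas for small $J$ it is stable
on squares of every size.

\subsection{Strong Coupling in Dimension Three}

One could hope to extend corollary \ref{cor-cvm} to all models with fast decay of
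correlations. It already fails for a product of finite molecules.

\begin{thm}\label{thm-cubes}
There are a translation invariant, nearest neighbour ferromagnet on $\Z^3$ with
coupling $J$, and a constant $J_0$, with the following properties. For every $J$,
the Gibbs state is a product of independent molecules of ten spins. For every
$J\geq J_0$ and every $L\geq3$, on all large tori, the true marginals are a
critical point of the Bethe free energy of cubes of side $L$, but not a local
minimum.
\end{thm}

\begin{proof}
The points of $\{0,1\}^3$ other than $(0,0,0)$ and $(1,1,1)$ form a hexagon. Let
$M$ be its union with its translate by $(1,-1,0)$. The two hexagons share one
edge, so $M$ is a connected graph with $10$ vertices and $11$ edges. It fits in a
cube of side $3$, and its points have coordinate sum $1$ or $2$.

Place an independent Ising ferromagnet of coupling $J$ on every translate of $M$.
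The state of a site consists of the ten spins sitting on it, with uniform prior.
Let $e=(L-1,L-1,L-1)$, and let $g$ be the product of a spin of the molecule on $M$
and a spin of the molecule on $M+e$. By symmetry, $\E_*[g|x_\alpha]$ vanishes
unless $\alpha$ meets both $M$ and $M+e$.

The non-empty boxes with non-zero M\"obius number are the intervals $[v,u+e]$ for
the product order, where $v-u\in\{0,1\}^3$, and their number is $(-1)^{|v-u|}$. If
such a box contains $y\in M$ and $y'+e\in M+e$, then:
\[ y'\leq u\leq v\leq y \]
The coordinate sums of $y$ and $y'$ differ by at most $1$. So $u$ and $v$ belong
to $M$ and are equal or adjacent. Conversely, every pair $u\leq v$ in $M$ gives a
box meeting both molecules. The sum $Q(g)$ thus has $10$ terms of sign $+1$ and
$11$ terms of sign $-1$.

Let $\rho$ be the least correlation between two spins of a molecule. Each of these
boxes sees a spin of both molecules, and the product $g'$ of those two spins has
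$\E_*[gg']\geq\rho^2$. By the Cauchy--Schwarz inequality,
$\rho^4\leq\E_*[\E_*[g|x_\alpha]^2]\leq1$. Hence $Q(g)\leq10-11\rho^4$. Since
$\rho$ does not depend on $L$ and tends to $1$ as $J\to\infty$, this is negative
for $J\geq J_0$.
\end{proof}

By theorem \ref{thm-conv}, the hessian at $p^*$ is positive definite for $J$ below
some $J_1>0$ independent of $L$. For every $L\geq3$ it therefore degenerates at a
coupling between $J_1$ and $J_0$. The cluster variation method predicts an
instability which the model does not have, and enlarging the cubes never removes it.

\end{document}
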